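# Exact Equidistribution for a Directional Newton Barrier Method in n Complex Variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Newton barrier method is studied for one holomorphic equation $f(\mathbf x)=0$ in $n$ complex unknowns. The direction is the previous step, the barrier exponent is a Diophantine complex number of modulus one, and there is no step-size control. Let $f$ be holomorphic near the closure of a bounded open set $D$ whose boundary carries no area of the zero set. Almost every orbit entering $D$ either leaves it or converges to a zero. When the starts are weighted by an explicit measure independent of $f$, the limits of the orbits that stay are distributed exactly as the area of the zero set, counted with multiplicity.

For every univariate polynomial of degree $d\ge2$ with zeros in the unit disc, randomly started runs find a zero to accuracy $\varepsilon\le\frac12$ in $O(d\log(1/\varepsilon))$ expected iterations. With a badly approximable exponent they find all zeros, with probability at least $1-1/d$, in $O(d^3\log^3d+d^2\log d\,\log(1/\varepsilon))$ expected iterations. For these polynomials, almost every start in an explicit region far from the zeros gives convergence.

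*Key words and phrases.* Newton method, barrier method, global convergence, equidistribution, volume-preserving maps

*Mathematics Subject Classification.* Primary 65H05; Secondary 65H04, 37F80, 37A40

## 1 Introduction

Let $f$ be a holomorphic function of $n$ complex variables, and suppose we want a solution of
$$f(\mathbf x)=0 .\tag{1}$$
The directional Newton method of Levin and Ben-Israel [10] restricts $f$ to a line through the current point $\mathbf x^k$ and takes one Newton step on that line. In [10, §5], following [4], they also propose dividing the function by $\|\mathbf x-\mathbf x^{k-1}\|^\alpha$, which places a barrier at the previous point. They leave the choice of $\alpha$ open, and their convergence theorems require a start near a solution.

Take the previous step $\mathbf h^k:=\mathbf x^k-\mathbf x^{k-1}$ as the direction. Up to a constant factor, the barrier function on this line is
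$$f(\mathbf x^k+t\,\mathbf h^k)\,(1+t)^{-\alpha},$$
which makes sense for complex $\alpha$ and small complex $t$. The Newton step at $t=0$ gives
$$\mathbf x^{k+1}:=\mathbf x^k-\frac{f(\mathbf x^k)}{\nabla f(\mathbf x^k)\cdot\mathbf h^k-\alpha f(\mathbf x^k)}\;\mathbf h^k ,\qquad k=0,1,\dots\tag{2}$$
In [10] the direction is a gradient and $\alpha$ is positive. Here we assume throughout that, for some $\gamma>0$ and $\tau\ge1$,
$$|\alpha|=1,\qquad |\alpha^j-1|\ge\gamma j^{-\tau},\quad j=1,2,\dots\tag{3}$$
Almost every point of the unit circle qualifies, and $\alpha=e^{2\pi i\sqrt2}$ qualifies with $\tau=1$.

With this choice the iteration preserves a volume, and its global behavior can be determined.

- Almost every orbit that enters a bounded region and stays there converges to a zero. The limits are distributed exactly as the area of the zero set. In one variable, every zero captures a set of starts of measure $\pi^2$ times its multiplicity, wherever the other zeros lie (Theorem 1, which assumes that the boundary carries no area of the zero set).
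- For univariate polynomials with zeros in the unit disc, the expected cost of finding one zero, and for $\tau=1$ all zeros, is bounded in terms of the degree and the accuracy alone (Theorems 2–3).
- For the same polynomials, almost every start in an explicit distant region gives convergence (Theorem 4).

Exact laws for the zero that is reached are known for continuous processes. Examples are gradient flows of logarithmic potentials [12] and randomized homotopies [3], whose paths have to be tracked. We know of no earlier law of this kind for a fixed iteration formula.

For such formulas the known global results are largely negative. No one-point rational iteration is generally convergent for polynomials of degree $\ge4$ [11], and the Weierstrass and Ehrlich–Aberth methods also fail on open sets [15], [7]. Convergence can be restored by allowing complex conjugation [17] or random damping [18].

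For Newton's method there are universal sets of starting points [8]. Schleicher [16] shows that $d$ suitable orbits from such a set find all zeros of a polynomial of degree $d$ in
$$O(d^4\log^2d+d^3\log^2d\,|\log\varepsilon|)$$
iterations in the worst case. For random zeros see [5]. Theorem 3 gives, for the iteration (2) and in expectation, a worst-case bound that is smaller by a factor of order at least $d/\log d$. Algorithms of other kinds, such as [13], have lower arithmetic complexity.

All results are in exact arithmetic. They concern one complex equation, and no quadratic convergence is claimed. Appendix A proves the linearization lemma that we need.

**Notation:** $\nabla f\cdot\mathbf h=\sum_j h_j\,\partial f/\partial x_j$, without conjugation. Lebesgue measure is $\mathrm dA$ on $\mathbb C$ and $\operatorname{vol}$ on $\mathbb C^2$. The zero set of $f$ is $Z$, and $m(\cdot)$ is multiplicity. The letters $C,c$ denote positive constants that depend only on $\alpha$.

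## 2 Geometric interpretation of the barrier iteration

All iterates of (2) lie on the complex line through $\mathbf x^{-1}$ and $\mathbf x^0$. Let $z$ be an affine coordinate on this line, write $f(z)$ for the restriction, and put
$$u:=f'/f,\qquad p_k:=\frac1{z_{k-1}-z_k}.$$
Then (2) becomes the map $T:(z_k,p_k)\mapsto(z_{k+1},p_{k+1})$ given by
$$p_{k+1}=\alpha p_k+u(z_k),\qquad z_{k+1}=z_k-\frac1{p_{k+1}} .\tag{4}$$

Let $\Delta\subset\mathbb C$ be bounded and open. Let $f$ be holomorphic near $\overline\Delta$, with no zeros on $\partial\Delta$, and let $Z$ denote its finite set of zeros in $\Delta$. Choose $A$ so large that $u-\sum_{r\in Z}m(r)/(z-r)$ is holomorphic, and bounded by $A$, within distance $1/(2A)$ of $\Delta$. Farther away, redefine $u:=0$. This does not affect an orbit while it remains in $\Delta$. Put
$$M(z):=A+\sum_{r\in Z}\frac{m(r)}{|z-r|}.\tag{5}$$
For $z\in\Delta\setminus Z$, the function $u$ is holomorphic and bounded by $2M(z)$ on the disc of radius $1/(2M(z))$ about $z$.

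If $f$ is a polynomial with all its zeros in $\Delta$, we keep $u=f'/f$ in the whole plane and take $A=0$. In that case $\Delta=\mathbb C$ is also allowed in this section.

**Lemma 1.** *Outside an invariant null set, $T$ is a bijection of $\mathbb C^2$ that preserves volume.*

*Proof.* It is the composition of $(z,p)\mapsto(z,\alpha p+u(z))$ and $(z,p)\mapsto(z-1/p,p)$. Each fixes one coordinate and moves the other by an isometry. Remove the orbits that meet $z\in Z$ or $p=0$. □

Orbits are therefore indexed by all $k\in\mathbb Z$. We use the Hopf decomposition [1, §1.1]: up to null sets, $\mathbb C^2$ is the disjoint union of two invariant sets $X_c$ and $X_d$ with the following properties.

- For every $N\ge1$, almost every point of any measurable subset of $X_c$ returns to that subset infinitely often, under both $T^N$ and $T^{-N}$.
- $X_d$ is the disjoint union of the sets $T^k\Sigma$, $k\in\mathbb Z$, for some measurable $\Sigma$.

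The **flux** of an invariant set $B\subset X_d$ is $\Phi(B):=\operatorname{vol}(B\cap\Sigma)$. By Lemma 1, for measurable $E$,
$$\operatorname{vol}(E\cap X_d)=\int_\Sigma\#\{k:T^k\omega\in E\}\,\mathrm d\omega .\tag{6}$$
In particular, almost every orbit in $X_d$ visits each bounded set only finitely often. Also, almost every orbit for which $z_k$ tends to a zero or to $\infty$, in either time direction, lies in $X_d$, since it is not recurrent.

The next lemma is where the small-divisor bound in (3) first enters. It says that an orbit which takes one very short step is confined forever.

**Lemma 2.** *There is a constant $K=K(\alpha)\ge1$ such that, if $z_j\in\Delta$ and $|p_j|\ge KM(z_j)$ for some $j$, then*
$$|z_k-z_j|\le\frac1{2M(z_j)},\qquad |p_k|\le2|p_l|,\qquad\text{for all }k,l\in\mathbb Z.\tag{7}$$

*Proof.* Take $j=0$. An affine change of coordinate reduces the claim to the case where $z_0=0$, $|p_0|\ge K/2$, and $|u|\le1$ on the unit disc. We must show that $|z_k|\le1$ and $|p_k|\le2|p_l|$.

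With $t=1/p$, the map is
$$t'=\frac{t}{\alpha+t\,u(z)}=\frac t\alpha+e(z,t),\qquad z'=z-t'.$$
Here $e$ is divisible by $t^2$, and $|e|\le2|t|^2$ for $|t|\le\frac12$. Put $a=1/(1-\alpha)$ and $(\zeta,w)=(z+at,\,t)/s$. Since $(a-1)/\alpha=a$, the map becomes
$$(\zeta,w)\mapsto(\zeta,w/\alpha)+g,\qquad g=\big((a-1)e,\;e\big)/s .$$
Let $\varepsilon_0\le1$ be the constant of Lemma A, and choose $s$ by $2(1+|a|)s=\varepsilon_0$. On the unit bidisc we then have $|z|,|t|\le\frac12$ and $\|g\|\le\varepsilon_0$.

If $K=8(1+|a|)/s$, the starting point lies in the bidisc of radius $\frac14$. By Lemma A its full orbit has the form $\Psi(\zeta_0,\alpha^{-k}w_0)$. This orbit stays in the unit bidisc, and its second coordinate has modulus between $\frac34|w_0|$ and $\frac54|w_0|$. □

Let $\Omega$ be the invariant set of orbits that satisfy
$$|p_k|<KM(z_k)\quad\text{whenever }z_k\in\Delta .\tag{8}$$
By (7), an orbit outside $\Omega$ is bounded in $\mathbb C^2$, and its distance to any given zero varies by a factor of at most $3$. Hence $X_d\subset\Omega$ up to a null set.

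## 3 The distribution of the limits

Let $D\subset\mathbb C^n$ be bounded and open. A pair $(\mathbf x^{-1},\mathbf x^0)$ is **entering** if $\mathbf x^{-1}\notin D$ and $\mathbf x^0\in D$. It is **captured** if, in addition, all later iterates of (2) are defined and lie in $D$. Entering pairs are weighted by
$$\mathrm d\mu:=\frac{\mathrm d\mathbf x^{-1}\,\mathrm d\mathbf x^0}{\|\mathbf x^0-\mathbf x^{-1}\|^{2n+2}} .\tag{9}$$
We write $\mathcal H$ for $(2n-2)$-dimensional Hausdorff measure, which is counting measure when $n=1$.

**Theorem 1.** *Let $\alpha$ satisfy (3). Let $f$ be holomorphic near $\overline D$, not identically zero on any open set, and assume $\mathcal H(Z\cap\partial D)=0$. Then:*

*(a) For $\mu$-almost every entering pair, the iterates (2) either leave $D$ or converge to a zero $\mathbf x^*\in D$.*

*(b) For every Borel set $B\subset D$,*
$$\mu\{\text{captured pairs with }\mathbf x^*\in B\}=\frac{\pi^{n+1}}{n!}\int_{Z\cap B}m\,\mathrm d\mathcal H .\tag{10}$$

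**Note.** For $n=1$ the boundary assumption says that $f\ne0$ on $\partial D$. The captured pairs then have measure $\pi^2$ times the number of zeros in $D$, so (10) is a dynamical form of the argument principle. For $n\ge2$ the boundary assumption holds for every ball. The zero set may be singular, and the constant in (10) does not depend on $\alpha$.

*Proof.* In Parts 1–4 we take $n=1$ and $D=\Delta$, so that $\mu$ is $\operatorname{vol}$ in the coordinates $(z_0,p_0)$.

**Part 1.** Proof that almost every orbit in $X_d$, in each time direction, either converges to a zero or eventually stays outside $\Delta$.

Let $3\varepsilon$ be smaller than the distances between distinct zeros and from $Z$ to $\partial\Delta$. The orbit visits each bounded set finitely often, so $|p_k|\to\infty$ along the times at which $z_k\in\Delta$. By (8) there is an $l$ with the following property. If $|k|\ge l$ and $z_k\in\Delta$, then $z_k$ is within $\varepsilon$ of a zero $r$, and $|z_{k-1}-z_k|<\varepsilon$.

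In that case $z_{k-1}\in\Delta$. If also $|k-1|\ge l$, then $z_{k-1}$ is within $\varepsilon$ of the same zero. Now use downward induction on $k$. If $\Delta$ is visited infinitely often in one time direction, the whole tail in that direction lies within $\varepsilon$ of a single zero. Since $\varepsilon$ is arbitrarily small, the tail converges to that zero.

A captured pair never returns to the set of entering pairs. So almost every captured pair lies in $X_d$, and (a) follows for $n=1$.

**Part 2.** The model $u=m/z$.

Put $\xi_k=z_kp_k$ and $\varphi(\xi)=\log|\xi+1|-\log|\xi|$. For any $u$, (4) gives
$$\xi_{k}=\alpha\xi_{k-1}+z_{k-1}u(z_{k-1})-1,\qquad \log|z_{k-1}|-\log|z_k|=\varphi(\xi_k).\tag{11}$$
In the model, put
$$\xi^*=\frac{m-1}{1-\alpha},\qquad \eta=\xi-\xi^* .$$
Then $\eta_k=\alpha^k\eta_0$, and
$$\log|z_0|-\log|z_N|=S_N(\eta_0),\qquad S_N(\eta):=\sum_{k=1}^N\varphi(\xi^*+\alpha^k\eta).$$
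Since $\operatorname{Re}\frac1{1-\alpha}=\frac12$, we have $|\xi^*+1|^2-|\xi^*|^2=m$. By Jensen's formula, the mean of $\varphi(\xi^*+\eta)$ over the circle $|\eta|=t$ is
$$\bar\varphi(t)=\log\max(|\xi^*+1|,t)-\log\max(|\xi^*|,t)\ \ge0 .$$
Let $b=Km+|\xi^*|$. Then
$$\int_{|\eta|\le b}\bar\varphi(|\eta|)\,\mathrm dA=\int_{|\xi^*|}^{|\xi^*+1|}\pi s^2\,\frac{\mathrm ds}s=\frac{\pi m}2 .$$

Among the points with $|\eta_0|\le b$, let $i_N$ be the volume of those with $|z_0|>1\ge|z_N|$. Let $o_N$ be the volume of those with $|z_0|\le1<|z_N|$. The volume element is $\mathrm d\log|z|\;\mathrm d\arg z\;\mathrm dA(\eta)$, so
$$i_N=2\pi\int_{|\eta|\le b}S_N^+\,\mathrm dA,\qquad o_N=2\pi\int_{|\eta|\le b}S_N^-\,\mathrm dA .$$
As $\alpha$ is not a root of unity, the mean ergodic theorem gives $S_N/N\to\bar\varphi(|\eta|)$ in $L^1$ of the disc $|\eta|\le b$. Therefore
$$i_N/N\to\pi^2m,\qquad o_N/N\to0 .\tag{12}$$

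**Part 3.** Comparison with the model.

Let $r=0$ be a zero of multiplicity $m$, and define
$$I_N(\rho)=\Omega\cap\{|z_0|>\rho\ge|z_N|\},\qquad O_N(\rho)=\Omega\cap\{|z_0|\le\rho<|z_N|\}.$$
We claim that, for fixed $N$ and along any sequence $\rho\to0$,
$$\limsup\operatorname{vol}O_N(\rho)\le o_N,\qquad \limsup\operatorname{vol}I_N(\rho)\le i_N,\tag{13a}$$
$$\liminf\operatorname{vol}I_N(\rho)\ge i_N-2\pi^2b^2\log3 .\tag{13b}$$

Rescale by $(z,p)\mapsto(z/\rho,\rho p)$. This preserves volume and replaces $u,M$ by $\rho u(\rho z)$ and $\rho M(\rho z)$. These tend to $m/z$ and $m/|z|$, locally uniformly for $z\neq0$. So for almost every point, any fixed number of forward and backward iterates tend to the model iterates, and none of the model iterates lies on $|z|=1$.

Suppose that an orbit in $\Omega$ crosses the unit circle between times $j-1$ and $j$. If $|p_j|>2$, then $\frac12<|z_j|<\frac32$, and (8) gives $|p_j|\le3Km$ for small $\rho$. In all cases, then, $(z_j,p_j)$ lies in
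$$\Gamma=\{|p|\le3Km,\ \min(|z|,|z+1/p|)\le1\}.$$
This set has finite volume and does not depend on $\rho$.

Split $I_N(\rho)$, or $O_N(\rho)$, according to the first crossing time $j\in\{1,\dots,N\}$, and map the $j$-th piece into $\Gamma$ by $T^j$. A point that belongs to these images for infinitely many $\rho$ satisfies $|zp|\le Km$ by (8), and hence $|\eta|\le b$. Apart from a null set, it therefore lies in the image of the corresponding model piece. The reverse Fatou lemma on $\Gamma$ gives (13a).

For (13b), take the points counted by $i_N$ for which $S_N>\log3$. Their volume is at least the right side of (13b). For almost every such point, and all small $\rho$, the true orbit satisfies $|z_0|>1\ge|z_N|$ and $|z_0|>3|z_N|$. The last inequality puts it in $\Omega$. Fatou's lemma gives (13b).

**Part 4.** Proof of (b) for $n=1$.

Let $B^+$ be the set of orbits with $z_k\to r$ as $k\to+\infty$, and $B^-$ the set with $z_k\to r$ as $k\to-\infty$.

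Take an orbit in $B^-$. Once $\rho<\min_{0\le k<N}|z_k|$, it visits $O_N(\rho)$ at least once in each residue class of times modulo $N$. By (6), Fatou's lemma and (13a), we get $N\Phi(B^-)\le o_N$. So (12) gives
$$\Phi(B^-)=0 .\tag{14}$$

Now let $\rho$ be so small that the disc $|z|\le\rho$ lies in $\Delta$ and contains no other zero. Along an orbit of $T^N$, visits to $I_N(\rho)$ and $O_N(\rho)$ alternate.

On $X_c$, the first-return map of $T^N$ to their union preserves volume and exchanges the two sets. Their parts in $X_c$ therefore have equal volume.

On $X_d$, Part 1 and (14) show that almost every orbit of $T$ makes exactly $N$ more visits to $I_N(\rho)$ than to $O_N(\rho)$ if it lies in $B^+$. Otherwise it makes equally many visits to each. By (6),
$$N\Phi(B^+)=\operatorname{vol}I_N(\rho)-\operatorname{vol}O_N(\rho).$$
Let $\rho\to0$ and then $N\to\infty$. From (12) and (13),
$$\Phi(B^+)=\pi^2m .\tag{15}$$

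Equation (14) holds at every zero. So by Part 1, almost every orbit in $B^+$ lies outside $\Delta$ at all sufficiently negative times. Such an orbit contains exactly one captured pair, namely its last entry into $\Delta$. By (6) and (15), the captured pairs with limit $r$ have volume $\pi^2m$.

**Part 5.** Proof of (a) and (b) for $n\ge2$.

Write $\mathbf x^k=\mathbf b+z_k\mathbf e$. Here $\mathbf e$ is a unit vector representing a point of $\mathbb{CP}^{n-1}$, and $\mathbf b\perp\mathbf e$. In complex polar coordinates,
$$\mathrm d\mathbf h^0=|z_0-z_{-1}|^{2n-2}\,\mathrm dA(z_0-z_{-1})\,\mathrm d\mathbf e,$$
where $\mathrm d\mathbf e$ is the invariant measure of total mass $\pi^{n-1}/(n-1)!$. Hence
$$\mathrm d\mu=\mathrm d\mathbf e\;\mathrm d\mathbf b\;\mathrm dA(z_0)\,\mathrm dA(p_0).$$

Fix $\mathbf e$ and apply the area formula [6, §3.2] to the orthogonal projection of $Z$ onto $\mathbf e^\perp$. At a regular point with unit normal $\boldsymbol\nu$, its Jacobian is $|\langle\mathbf e,\boldsymbol\nu\rangle|^2$. For almost every $\mathbf b$, the line misses $Z\cap\partial D$ and the singular set of $Z$, and it meets $Z\cap D$ transversally. Parts 1–4 apply on such a line, and the multiplicities of the restriction of $f$ are the multiplicities $m$. This proves (a).

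It also shows that the left side of (10) equals
$$\pi^2\int\mathrm d\mathbf e\int_{Z\cap B}m\,|\langle\mathbf e,\boldsymbol\nu\rangle|^2\,\mathrm d\mathcal H .$$
The mean of $|\langle\mathbf e,\boldsymbol\nu\rangle|^2$ over $\mathbf e$ is $1/n$, which gives (10). □

**Remark.** The restriction of $\mu$ to $\|\mathbf h^0\|\ge h>0$ is a finite measure. Suppose $Z\cap D\neq\emptyset$, draw a start from this measure, and reject it if the orbit leaves $D$. The captured pairs have finite total measure by (10). So, as $h\to0$, the law of the accepted limit tends in total variation to the normalized measure $m\,\mathrm d\mathcal H$ on $Z\cap D$.

**Example 1.** (**The modulus of $\alpha$ must be one**) Conclusion (a) fails for every $\alpha$ with $|\alpha|\neq1$.

If $|\alpha|>1$, take $f\equiv1$ and let $\Delta$ be the unit disc. The orbits are $z_k=z_\infty+a\alpha^{-k}$, and an open set of entering pairs is captured.

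If $|\alpha|<1$, take the function without zeros
$$f(z)=\exp\big((1+\alpha)(\tfrac74z^2-\tfrac32z^4)\big).$$
Then $(z,p)=\pm(\frac12,-1)$ is a 2-cycle of $T$. The derivative of $T$ is the same at both points, with trace $0$ and determinant $\alpha$, so the cycle attracts. Take an attracted orbit that visits a value other than $\pm\frac12$, and let the last visit to that value be at time $-1$. Let $\Delta$ be a small neighborhood of the closure of $\{z_k:k\ge0\}$. All nearby pairs are captured. □

## 4 The cost of finding the zeros of a polynomial

In this section and the next, $f$ is a univariate polynomial of degree $d\ge2$ whose zeros lie in $|z|\le1$. One iteration costs one evaluation of $f'/f$.

Let $\Delta=\{|z|<2\}$. A **run** draws $(z_0,p_0)$ uniformly from
$$E:=\{|z_0|<2\le|z_0+1/p_0|,\ \ |p_0|\le2Kd\}\tag{16}$$
and iterates (4) for as long as $z_k\in\Delta$. For $0<\varepsilon\le1$, a step of a run is **$\varepsilon$-short** if $z_k\in\Delta$ and $|z_k-z_{k-1}|<\varepsilon/(12Kd)$. When the zeros are simple, put
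$$W:=\sum_{r\ne r'}\log^+\frac1{|r-r'|}.$$

**Theorem 2.** *Let $\alpha$ satisfy (3). Then:*

*(a) A run is captured with probability at least $\pi/(16K)$. Given that it is captured, it converges to the zero $r$ with probability exactly $m(r)/d$.*

*(b) An $\varepsilon$-short step ends within $\varepsilon$ of a zero.*

*(c) The expected number of steps of a run that are not $\varepsilon$-short is at most*
$$C\,d\log(3/\varepsilon).\tag{17a}$$
*If the zeros are simple, it is also at most*
$$C\big(d+\log(1/\varepsilon)+W/d\big).\tag{17b}$$

**Note.** Repeating runs until a short step occurs finds a zero to accuracy $\varepsilon$ in $O(d\log(3/\varepsilon))$ expected iterations. Multiple and clustered zeros are allowed.

*Proof.*

**Part 1.** Proof of (a).

An entering pair with $|p_0|>2Kd$ has $|z_0|>\frac32$, and so $M(z_0)<2d$. By Lemma 2 its orbit does not converge to a zero. Hence $E$ contains almost every captured pair.

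For fixed $p$, the set $\{z\in\Delta:z+1/p\notin\Delta\}$ has area at most $4/|p|$. Together with Theorem 1 this gives
$$\pi^2d\le\operatorname{vol}E\le16\pi Kd ,\tag{18}$$
and (a) follows from (10).

**Part 2.** Proof of (b).

Along every run,
$$|p_k|\le12K\,M(z_k).\tag{19}$$
For an orbit in $\Omega$ this follows from (8). For any other orbit, (7) gives $|p_k|\le2|p_0|\le4Kd$, while $M\ge d/3$ on $\Delta$. A short step therefore has $M(z_k)>d/\varepsilon$, so some zero is within $\varepsilon$ of $z_k$.

**Part 3.** Proof of (c).

We use the counting argument behind Kac's recurrence lemma. An analogous count of area per step appears in [16].

Let $E_k\subset E$ be the set of starts with $z_0,\dots,z_k\in\Delta$. The sets $T^kE_k$ are disjoint, because $k$ is the time since the last entry into $\Delta$. By (19), the steps that are not short correspond to points of
$$\{z\in\Delta,\ |p|\le12K\min(M(z),d/\varepsilon)\}.$$
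By Lemma 1 and (18), their expected number is at most
$$\frac Cd\int_\Delta\min(M,d/\varepsilon)^2\,\mathrm dA .$$

Write $M=M_1+M_2$, where $M_1(z)$ collects the terms of (5) with $|z-r|\le\varepsilon$. Then
$$\int\min(M_1,d/\varepsilon)^2\,\mathrm dA\le\frac d\varepsilon\int M_1\,\mathrm dA=2\pi d^2 .$$
Minkowski's inequality gives $\int_\Delta M_2^2\,\mathrm dA\le2\pi d^2\log(3/\varepsilon)$, which proves (17a).

For simple zeros, expand $M_2^2$ instead. Each of the $d$ diagonal terms contributes at most $2\pi\log(3/\varepsilon)$. Each other term contributes at most
$$\int_\Delta\frac{\mathrm dA}{|z-r||z-r'|}\le C\Big(1+\log^+\frac1{|r-r'|}\Big).$$
This proves (17b). □

An orbit might pass close to one zero and then converge to another. To find all zeros with a stopping rule, we must show that this is rare.

**Lemma 3.** *Let $\alpha$ satisfy (3) with $\tau=1$, and let $G=C_0\log^2d$ with $C_0=C_0(\alpha)$ large enough. Let $a$ be a zero, and suppose that no zero lies in $\rho<|z-a|<\rho e^{5G}$. Then the orbits in $X_d$ that visit $|z-a|\le\rho e^G$, and later visit $|z-a|\ge\rho e^{4G}$, have flux at most $1/d$.*

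*Proof.* Normalize to $a=0$ and $\rho=1$. Let $m\ge1$ be the number of zeros in $|z|\le1$, with multiplicity, and let $\xi^*=(m-1)/(1-\alpha)$. On the annulus $U=\{e^G<|z|<e^{4G}\}$,
$$|zu(z)-m|\le2de^{-G},\qquad |z|M(z)\le2d .$$
By (8), almost every orbit in $X_d$ has $|\xi_k|\le2Kd$ whenever $z_k\in U$. Put
$$\iota=(400\,dG)^{-1/2},\qquad N=\lceil800K^2d^3G\rceil .$$
We discard three classes of orbits, and bound the flux of each by (6).

- Orbits with a jump from $|z_{k-1}|\le t$ to $|z_k|\ge e^Gt$, where $t=e^G$ or $t=e^{3G}$. Such a jump has $|p_k|\le2e^{-G}/t$, so the flux is at most $8\pi^2e^{-2G}$.
- Orbits with a point where $z_k\in U$ and $\min(|\xi_k|,|\xi_k+1|)\le\iota$. The flux is at most $12\pi^2G\iota^2$.
- Orbits with more than $N$ points in $U$. The flux is at most $24\pi^2K^2d^2G/N$.

For large $C_0$, each bound is less than $1/(3d)$. It remains to show that no other orbit makes the crossing.

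A remaining orbit that crosses has, after a shift of time, a segment $z_0,\dots,z_l$ in $U$ with $l\le N$, $|z_0|<e^{2G}$ and $|z_l|>e^{3G}$. By (11),
$$G<-\sum_{k=1}^l\varphi(\xi_k),\qquad |\xi_k-\tilde\xi_k|\le2dNe^{-G},\qquad \tilde\xi_k:=\xi^*+\alpha^k(\xi_0-\xi^*).$$
At the points $\xi_k$, the function $\varphi$ agrees with
$$\varphi_\iota(\xi)=\log\max(|\xi+1|,\iota)-\log\max(|\xi|,\iota),$$
which is $(2/\iota)$-Lipschitz.

Consider the circle about $\xi^*$ through $\xi_0$. The mean over this circle of $\log\max(|\xi-q|,\iota)$ is a subharmonic function of $q$ that depends only on $|q-\xi^*|$. It is therefore nondecreasing in $|q-\xi^*|$. Since $|\xi^*+1|>|\xi^*|$, the mean of $\varphi_\iota$ is nonnegative. The variation of $\varphi_\iota$ on the circle is at most $4\log(Cd/\iota)$.

Because $\tau=1$, the points $\alpha,\dots,\alpha^l$ have discrepancy at most $C\,l^{-1}\log(l+1)$. By Koksma's inequality, an average over these points differs from the circle mean by at most the variation times the discrepancy. See [9, Chapter 2, Theorems 3.4 and 5.1]. Thus
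$$G\le C\log(Cd/\iota)\log(N+1)+4dN^2e^{-G}/\iota\le C\log^2(dG)+1 ,$$
with $C$ independent of $C_0$, once $C_0$ is large. For large $C_0$ this is false for every $d\ge2$. □

**Theorem 3.** *Let $\alpha$ satisfy (3) with $\tau=1$, let $G$ be as in Lemma 3, and let $0<\varepsilon\le1$ and $0<\beta\le\frac12$. Put $\varepsilon'=\varepsilon\,(de^{5G})^{-d}$. Make $\lceil6Kd\log(d/\beta)\rceil$ independent runs. If a run takes an $\varepsilon'$-short step, stop it there and record the point. Then:*

*(a) Every recorded point is within $\varepsilon$ of a zero. With probability at least $1-\beta$, every zero is within $\varepsilon$ of a recorded point.*

*(b) The expected total number of iterations is at most*
$$C\,d^2\log(d/\beta)\,\big(d\log^2d+\log(1/\varepsilon)\big).$$

*(c) If the zeros are simple and at least $\varepsilon$ apart, then (a) also holds with $\varepsilon'=\varepsilon e^{-5G}$. The expected total is then at most*
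$$C\,d\log(d/\beta)\,\big(d+\log(1/\varepsilon)+W/d\big).$$

*Proof.* Let $s_j=\varepsilon(de^{5G})^{-j}$ for $j=0,\dots,d$. At scale $s_j$, join two zeros if their distance is at most $s_j$. The number of connected clusters is monotone in $j$ and lies between $1$ and $d$. So for some $j$, the scales $s_j$ and $s_{j+1}$ give the same clusters.

Put $\rho=ds_{j+1}\ge\varepsilon'$. Each cluster has diameter at most $\rho$, and its distance from the other zeros exceeds $s_j=\rho e^{5G}$. In case (c), take the single zeros as clusters and $\rho=\varepsilon'$.

Choose one zero $a$ in each cluster and apply Lemma 3. Call an orbit bad if it makes the crossing of that lemma for some cluster. The bad orbits have total flux at most $1$.

Consider a captured run whose orbit is not bad. By Theorem 2(b), its recorded point is within $2\rho\le\rho e^G$ of some $a$. From then on the orbit remains within $\rho e^{4G}\le\varepsilon/2$ of $a$. The recorded point is therefore within $\varepsilon$ of the limit of the orbit.

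By Theorem 1 and (18), one run thus records a point within $\varepsilon$ of a given zero with probability at least
$$\frac{\pi^2-1}{16\pi Kd}\ge\frac1{6Kd}.$$
A union bound over the zeros proves (a). The bounds in (b) and (c) follow from (17a) and (17b), applied with $\varepsilon'$. □

## 5 Distant starting points

The runs of §4 are abandoned when they leave a disc. From suitable distant starts no such rule is needed.

**Theorem 4.** *Let $\alpha$ satisfy (3). There is a radius $R$, depending only on $\alpha$, with the following property. For every polynomial of degree $d\ge2$ with zeros in $|z|\le1$, the iteration (2) converges to a zero from almost every pair satisfying*
$$|z_0|\ge R,\qquad\left|\frac{1-\alpha}{d-1}\cdot\frac{z_0}{z_{-1}-z_0}-1\right|\le\frac12 .\tag{20}$$

**Note.** Newton's method has no such radius. For $z^3-2z+2$ it has an attracting 2-cycle [15], and the basin of that cycle accumulates at the repelling fixed point $\infty$.

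*Proof.* Take $\Delta=\mathbb C$ in §2.

**Part 1.** Proof that almost every orbit in $X_d$ converges to a zero as $k\to+\infty$.

Apply Part 1 of the proof of Theorem 1 to all large discs. It shows that almost every orbit in $X_d$ tends to a zero or to $\infty$.

The proof of (13a) used only (8) and the limits of $\rho u(\rho z)$ and $\rho M(\rho z)$. It therefore applies as $\rho\to\infty$, with $m=d$. An orbit that tends to $\infty$ visits $O_N(\rho)$ at least $N$ times once $\rho>\max_{0\le k<N}|z_k|$. As in (14), these orbits have flux at most $o_N/N$ for every $N$. So they form a null set.

**Part 2.** Proof that (20) implies $|z_k|\to\infty$ as $k\to-\infty$.

This places almost every start (20) in $X_d$, and so completes the proof. Put
$$\delta=\frac{1-\alpha}{d-1},\qquad y_k=\delta z_kp_k-1,\qquad v(z)=\frac{zu(z)-d}{d-1},\qquad Y_k=y_k-v(z_k).$$
Then (20) gives $|y_0|\le\frac12$, and (11) gives
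$$Y_k-\alpha Y_{k-1}=v(z_{k-1})-v(z_k),\qquad \frac{z_{k-1}}{z_k}=\frac{1+\delta+y_k}{1+y_k}.\tag{21}$$
For $|z|,|z'|\ge2$ we have $|v(z)|\le4/|z|$ and $|v(z)-v(z')|\le8\,|1/z-1/z'|$. Also $|\delta|\le2$ and $|1+\delta|^2=1+d|\delta|^2$. Hence $\kappa:=\log|1+\delta|\ge c|\delta|$.

Define
$$\ell(y)=\log\Big(1+\frac y{1+\delta}\Big)-\log(1+y)=\sum_{j\ge1}c_jy^j,\qquad \psi(y)=\sum_{j\ge1}\frac{c_jy^j}{1-\alpha^{-j}} .$$
Here $|c_j|\le|\delta|$. By (3), the functions $\ell'$, $\psi$ and $\psi'$ are bounded by $C|\delta|$ on $|y|\le\frac78$. Moreover $\psi(y)-\psi(y/\alpha)=\ell(y)$.

Suppose that $|y_k|\le\frac34$ and $|z_k|\ge R_1$, where $R_1=R_1(\alpha)$ is large. By (21),
$$|z_{k-1}|\ge|z_k|/7,\qquad |Y_k-\alpha Y_{k-1}|\le32|\delta|/|z_k| ,\tag{22}$$
and so $|Y_k|,|Y_{k-1}|\le\frac78$. For $\sigma_k=\log|z_k|+\operatorname{Re}\psi(Y_k)$ we obtain
$$\begin{aligned}\sigma_{k-1}-\sigma_k&=\kappa+\operatorname{Re}\big[\ell(y_k)-\ell(Y_k)+\psi(Y_{k-1})-\psi(Y_k/\alpha)\big]\\&\ge\kappa-C|\delta|/|z_k|\ \ge\ \kappa/2 .\end{aligned}\tag{23}$$

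Now argue by induction, assuming that $|y_k|\le\frac34$ and $|z_k|\ge R_1$ for $0\ge k>-j$. By (23),
$$|z_k|\ge cR\,e^{\kappa|k|/2},\qquad 0\ge k\ge-j .$$
Summing (22), and using $|\delta|\le C\kappa$, gives $|y_{-j}|\le\frac12+C/R$. For large $R$ both hypotheses therefore hold at $k=-j$. The induction continues indefinitely, and $|z_k|\to\infty$ as $k\to-\infty$. □

## References

[1] J. Aaronson, *An Introduction to Infinite Ergodic Theory*, Amer. Math. Soc., 1997

[2] E. Bedford and K. Kim, *Dynamics of rational surface automorphisms: rotation domains*, arXiv:0907.3339

[3] C. Beltrán and L.M. Pardo, *Fast linear homotopy to find approximate zeros of polynomial systems*, Found. Comput. Math. **11**(2011), 95–129

[4] A. Ben-Israel, *Newton's method with modified functions*, Contemp. Math. **204**(1997), 39–50

[5] T. Bilarev, M. Aspenberg and D. Schleicher, *On the speed of convergence of Newton's method for complex polynomials*, arXiv:1202.2475

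[6] H. Federer, *Geometric Measure Theory*, Springer, 1969

[7] T. Grabbel, N. Srkalovic and D. Schleicher, *The Ehrlich–Aberth root finder is not generally convergent*, arXiv:2611.02143

[8] J. Hubbard, D. Schleicher and S. Sutherland, *How to find all roots of complex polynomials by Newton's method*, Invent. Math. **146**(2001), 1–33

[9] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*, Wiley, 1974

[10] Y. Levin and A. Ben-Israel, *Directional Newton methods in n variables*, DIMACS Technical Report 2000-13 (the version cited here); Math. Comp. **71**(2002), 251–262

[11] C. McMullen, *Families of rational maps and iterative root-finding algorithms*, Ann. of Math. **125**(1987), 467–493

[12] F. Nazarov, M. Sodin and A. Volberg, *Transportation to random zeroes by the gradient flow*, Geom. Funct. Anal. **17**(2007), 887–935

[13] V.Y. Pan, *Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding*, J. Symbolic Comput. **33**(2002), 701–733

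[14] J. Raissy, *Linearization of holomorphic germs with quasi-Brjuno fixed points*, arXiv:0710.3650

[15] B. Reinke, D. Schleicher and M. Stoll, *The Weierstrass root finder is not generally convergent*, arXiv:2004.04777

[16] D. Schleicher, *On the efficient global dynamics of Newton's method for complex polynomials*, arXiv:1108.5773

[17] M. Shub and S. Smale, *On the existence of generally convergent algorithms*, J. Complexity **2**(1986), 2–11

[18] H. Sumi, *Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods*, Comm. Math. Phys. **384**(2021), 1513–1583

## Appendix A: Linearization along a curve of fixed points

The following Siegel-type statement is known in qualitative form; see [2, Proposition 3.5] and [14]. We need a threshold that depends only on $\alpha$, so we include the standard quadratic iteration.

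Let $P_s$ be the open bidisc of radius $s$ in the variables $(\zeta,w)$, with the maximum norm, and let $\Lambda(\zeta,w)=(\zeta,w/\alpha)$. Call a holomorphic map into $\mathbb C^2$ *flat* if both of its components are divisible by $w^2$.

**Lemma A.** *Under (3) there is an $\varepsilon_0=\varepsilon_0(\alpha)\in(0,1]$ with the following property. If $g$ is flat on $P_1$ and $\|g\|\le\varepsilon_0$, then there is a holomorphic map $\Psi:P_{1/2}\to P_1$ such that*
$$(\Lambda+g)\circ\Psi=\Psi\circ\Lambda,\qquad\Psi(P_{1/2})\supset P_{1/4},\qquad|\Psi_2(\zeta,w)-w|\le|w|/4 .$$

*Proof.* Let $\delta_j=2^{-j}/12$, $s_0=1$ and $s_{j+1}=s_j-3\delta_j$, so that $s_j\downarrow\frac12$. Start with $g_0=g$ and $e_0=\varepsilon_0$. Suppose that $g_j$ is flat and bounded by $e_j$ on $P_{s_j}$.

Solve
$$\psi_j\circ\Lambda-\Lambda\psi_j=g_j$$
as a power series in $w$. For $l\ge2$, the coefficients of $w^l$ in the two components are divided by $\alpha^{-l}-1$ and $\alpha^{-l}-\alpha^{-1}$, respectively. By (3) and Cauchy's estimates, $\psi_j$ is flat, and
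$$\|\psi_j\|\le\beta_j\delta_j\ \text{ on }P_{s_j-\delta_j},\qquad \beta_j:=Ce_j\delta_j^{-\tau-2},$$
with a fixed $C\ge1$. Hence $\psi_j$ is $\beta_j$-Lipschitz on $P_{s_j-2\delta_j}$. Similarly, $g_j$ is $(e_j/\delta_j)$-Lipschitz on $P_{s_j-\delta_j}$.

The equation
$$(\Lambda+g_j)\circ(\mathrm{id}+\psi_j)=(\mathrm{id}+\psi_j)\circ(\Lambda+g_{j+1})$$
is equivalent to
$$g_{j+1}=\big[g_j\circ(\mathrm{id}+\psi_j)-g_j\big]-\big[\psi_j\circ(\Lambda+g_{j+1})-\psi_j\circ\Lambda\big].$$
Assume $\beta_j\le\frac12$, and put $e_{j+1}=2\beta_je_j\le\delta_j$. As a function of $g_{j+1}$, the right side maps the flat maps on $P_{s_{j+1}}$ bounded by $e_{j+1}$ into themselves. It is a contraction with constant $\beta_j$, so it determines $g_{j+1}$.

We have $\beta_{j+1}=2^{\tau+3}\beta_j^2$. Choose $\varepsilon_0$ so that $\beta_0\le2^{-\tau-4}$. Then $\beta_j\le2^{-j}\beta_0$ for all $j$. The compositions $(\mathrm{id}+\psi_0)\circ\dots\circ(\mathrm{id}+\psi_j)$ are uniformly Lipschitz and converge uniformly on $P_{1/2}$ to a map $\Psi$. This map satisfies the conjugacy equation, and $\Psi-\mathrm{id}$ is flat and bounded by $\sum_j\beta_j\delta_j\le\frac18$.

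The Schwarz lemma gives $|\Psi_2-w|\le\frac18(2|w|)^2\le|w|/4$. For $q\in P_{1/4}$, the map $x\mapsto q-(\Psi(x)-x)$ sends $\overline{P_{3/8}}$ into itself. By Brouwer's theorem it has a fixed point, and this point is a preimage of $q$ under $\Psi$. □
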